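# Sinkhorn Iteration with ε-Scaling: Sharp Complexity, and Linear Cost for Quadratic Transport Between Bounded-Density Images at Fixed Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

*Practical Sinkhorn solvers lower the regularization $\varepsilon$ gradually and, for images, refine the grid from coarse to fine. The usual iteration bounds are polynomial in $1/\varepsilon$ and do not explain their speed. First, we prove that for any cost with values in $[0,1]$ on $n$ points, geometric $\varepsilon$-scaling reaches regularization $\varepsilon$ with $\ell_1$ marginal error $\delta$ in $O(\delta^{-2}\log n\,\log(2/\varepsilon))$ iterations. Second, we prove that no non-increasing schedule started from the zero potential improves this by more than a constant factor, when $\delta$ is small, $n\ge\delta^{-2}$ and $\varepsilon\le(\delta/\log n)^{32}$. Finally, we treat $n$-pixel images in fixed dimension. For the quadratic cost, fixed $\delta$ and bounded peak-to-mean intensity, a coarse-to-fine Sinkhorn algorithm reaches pixel-scale regularization in $O(n)$ arithmetic operations. For arbitrary images and the cost $|x-y|^p$ with fixed $p>1$, the same guarantee takes $n\,(\delta^{-1}\log n)^{O(1)}$ operations. The guarantees concern marginal error: the computed plan is optimal for the regularized problem with one marginal perturbed by $\delta$.*

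## 1. Introduction

Since the work of Cuturi [10], Sinkhorn iteration has been a standard way to compute optimal transport (OT). Its weak point is small regularization. For costs in $[0,1]$, the general bounds for reaching marginal error $\delta$ are of order $1/(\varepsilon\delta^2)$ [1] and $1/(\varepsilon\delta)$ [11], up to logarithmic terms. To resolve single pixels of a planar image under the quadratic cost, one needs $\varepsilon\approx1/n$. These bounds then allow as many iterations as there are pixels.

In practice the difficulty is met by *$\varepsilon$-scaling*: start with a large $\varepsilon$, decrease it geometrically, and keep the dual potentials. The idea comes from the auction algorithm [4] and from deterministic annealing [17]. Together with coarse-to-fine refinement [20] and kernel truncation, it underlies the solvers of [13, 22, 26]. Chen, Li and Lu [7] combine these ingredients in their M3S algorithm and observe a running time linear in the number of pixels at a fixed marginal tolerance. Their theorems do not imply this running time.

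Several works approach the question. Schmitzer [22] proves stability of the optimal potentials under a change of $\varepsilon$, as a step towards a complexity analysis of $\varepsilon$-scaling. Sharify, Gaubert and Grigori [23] prove convergence when $1/\varepsilon$ grows logarithmically with the iteration count. Chizat [8] studies the variant that keeps the scaling vectors instead of the potentials. He shows that a concave schedule for $1/\varepsilon$ solves OT exactly when it diverges and its increments tend to zero. At fixed $\varepsilon$, better bounds hold under assumptions on the instance [9, 15], and the small-$\varepsilon$ dynamics is described in [25]. To our knowledge, no bound polylogarithmic in $1/\varepsilon$ and $n$ was known for Sinkhorn iteration with general costs.

Network flow methods give high accuracy by other means. They solve dense problems in time $n^{2+o(1)}$ [6] and quadratic problems on $d$-dimensional grids in time $n^{1+1/d+o(1)}$ [3, 16]. Our subject is the simpler iteration used in practice, with its usual stopping criterion.

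We make three contributions.

1. We find an energy that never increases under geometric $\varepsilon$-scaling. It shows that the marginal error does not accumulate, however small $\varepsilon$ becomes. The dependence of the iteration count on $1/\varepsilon$ drops from polynomial to logarithmic (Theorem 1).
2. We prove a matching lower bound for every non-increasing schedule, in the parameter range given in the abstract (Theorem 2).
3. We prove the linear cost observed in [7] for a closely related multi-scale algorithm, for $p=2$, fixed tolerance and bounded peak-to-mean intensity (Theorem 3). No smoothness or positivity of the images is needed. For every $p>1$ and all images we obtain near-linear cost (Theorem 4).

Section 2 fixes notation. Section 3 treats general costs, Section 4 treats images, and Section 5 concludes. The proofs are in the appendices.

## 2. Entropy Regularization and Sinkhorn Iteration

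**Notations.** Logarithms are natural and $\mathrm{KL}(a|b)=\sum a\log(a/b)$. Let $\mu,\nu$ be probability vectors on finite sets $X,Y$, with $|X|\le n$ and $n\ge2$. Points of zero mass are deleted. A *plan* is a nonnegative matrix $\pi$ on $X\times Y$ with column marginal $\nu$. Its row marginal is $r(\pi)$, and its *marginal error* is $\|r(\pi)-\mu\|_1$. We put

$$F(\pi)=\mathrm{KL}(r(\pi)|\mu),\qquad H(\pi)=-\sum_{x,y}\pi(x,y)\log\frac{\pi(x,y)}{\nu(y)}\in[0,\log n].$$

### 2.1. Regularized Plans

Let $c$ be a cost matrix, and let $L_c(\rho,\nu)$ be the least value of $\langle c,\gamma\rangle$ over plans with $r(\gamma)=\rho$.

**Definition 1 (Gibbs plan).** *For $f\in\mathbb R^X$ and $\varepsilon>0$, set*

$$Z_y=\sum_xe^{(f(x)-c(x,y))/\varepsilon},\qquad p_y(x)=\frac{e^{(f(x)-c(x,y))/\varepsilon}}{Z_y},\qquad \pi^{f,\varepsilon}(x,y)=\nu(y)p_y(x).$$

If $\gamma$ has the same marginals as $\pi=\pi^{f,\varepsilon}$, then

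$$\langle c,\gamma\rangle-\varepsilon H(\gamma)=\langle c,\pi\rangle-\varepsilon H(\pi)+\varepsilon\,\mathrm{KL}(\gamma|\pi).$$

Thus $\pi$ solves the regularized problem between $r(\pi)$ and $\nu$ exactly, and $\langle c,\pi\rangle\le L_c(r(\pi),\nu)+\varepsilon\log n$. The computational task is to find $f$ for which the marginal error is small.

### 2.2. The Sinkhorn Map

A column normalization followed by a row normalization sends $f$ to

$$S_\varepsilon f(x)=f(x)+\varepsilon\log\frac{\mu(x)}{r(\pi^{f,\varepsilon})(x)}=\varepsilon\log\mu(x)-\varepsilon\log\sum_y\frac{\nu(y)e^{-c(x,y)/\varepsilon}}{Z_y}.\tag{1}$$

The second formula shows that $S_\varepsilon$ preserves the pointwise order and commutes with adding constants. It is therefore nonexpansive in $\|\cdot\|_\infty$. Changing $c$ by at most $\theta$ changes $S_\varepsilon f$ by at most $2\theta$.

## 3. The Complexity of ε-Scaling

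**Algorithm 1** ScaledSinkhorn $(\mu,\nu,c,\ \varepsilon_0\ge\dots\ge\varepsilon_T)$

1. $f_0\leftarrow0$
2. **for** $t=0,\dots,T-1$ **do** $f_{t+1}\leftarrow S_{\varepsilon_t}f_t$
3. **Output** $f_T$

Write $\pi_t=\pi^{f_t,\varepsilon_t}$. Lowering $\varepsilon$ can increase $F$. The following identity shows that any increase is paid for by a loss of entropy.

**Proposition 1.** *Let $0<q\le1$, $\pi=\pi^{f,\varepsilon}$ and $\pi'=\pi^{S_\varepsilon f,\,q\varepsilon}$. The energy $E_q=F+(1-q)H$ satisfies*

$$E_q(\pi)-E_q(\pi')=q\,\mathrm{KL}(\pi|\pi')+\mathrm{KL}(\pi'|\pi)-\mathrm{KL}(r(\pi')|r(\pi))\ \ge0.$$

The energy involves neither $c$ nor $\varepsilon$, and at most $\log n$ entropy is available. This gives a bound that is uniform in time.

**Theorem 1.** *Let $c$ take values in $[0,1]$, let $k\ge2$ be an integer, and let $1-1/k\le q<1$. With the schedule $\varepsilon_t=q^{\max(t-k,0)}$,*

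$$\mathrm{KL}(r(\pi_t)|\mu)\le\frac{1+2\log n}{k}\qquad\text{for every }t\ge k.$$

*If each update is computed with error at most $\tau\varepsilon_t$ in $\|\cdot\|_\infty$, the bound increases by at most $2\tau t$.*

**Corollary 1.** *For costs in $[0,1]$ and $\delta,\varepsilon\in(0,1)$, take $k=\lceil8(1+\log n)/\delta^2\rceil$, $T=k+\lceil k\log(1/\varepsilon)\rceil$ and $q=\varepsilon^{1/(T-k)}$. Then $\varepsilon_T=\varepsilon$, the marginal error of $\pi_T$ is at most $\delta$, and*

$$T=O\big(\delta^{-2}\log n\,\log(2/\varepsilon)\big).$$

*This remains true with update errors $\tau=\delta^2/(8T)$.*

These statements are proved in Appendix A. The product of the three factors is necessary.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $0<\delta\le c_0$, $n\ge\delta^{-2}$ and $0<\varepsilon\le(\delta/\log n)^{32}$. There is an instance with $|X|,|Y|\le n$ and costs in $[0,1]$ on which every non-increasing schedule with $\varepsilon_T=\varepsilon$ needs*

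$$T\ge c_0\,\delta^{-2}\log n\,\log(1/\varepsilon)$$

*for Algorithm 1 to end with marginal error at most $\delta$. The constant schedule needs $T>\varepsilon^{-1/8}$.*

The proof is in Appendix B. One instance serves for all schedules, so the bound also covers schedules chosen adaptively or with full knowledge of the input.

**Remark 1.** For $q=1$, the inequalities of Appendix A are those of the mirror-descent analysis of Sinkhorn iteration [2, 18]. Chizat [8] uses online mirror descent for annealing. The new point is that geometric scaling of the *potentials* descends one fixed nonconvex energy. There is no conflict with the limits on fast annealing in [8]: Theorem 1 keeps the marginal error small but does not send it to zero.

## 4. A Multi-Scale Scheme for Images

An image is a probability vector on $\{0,\dots,N-1\}^d$, with $d$ fixed and $n=N^d$. Distances are measured in pixels, so $\varepsilon=1$ is pixel-scale regularization. The *peak-to-mean intensity* is $M=n\max(\|\mu\|_\infty,\|\nu\|_\infty)$. We assume $N=2^L$; padding with zeros changes $n$ and $M$ by a factor of at most $2^d$. We count operations on real numbers, including $\exp$ and $\log$.

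**Definition 2 (Pyramid and refinement).** *Level $j$ is the grid $G_j=\{0,\dots,N/2^j-1\}^d$ with $n_j$ points and cost $|x-y|^2$. Its measures $\mu_j,\nu_j$ are the block sums of $\mu,\nu$. A potential $f$ on level $j+1$ is transferred to level $j$ by*

$$g(\hat y)=\min_{\hat x\in\operatorname{spt}\mu_{j+1}}\big(|\hat x-\hat y|^2-f(\hat x)\big),\qquad \mathrm{Refine}(f)(x)=\min_{\hat y\in G_{j+1}}\big(|x-2\hat y|^2-4g(\hat y)\big).$$

Both minima are distance transforms. They can be computed, with their minimizers, in $O(n_j)$ operations [12].

**Algorithm 2** MultiScaleSinkhorn $(\mu,\nu,\varepsilon,\delta)$

1. $\Lambda\leftarrow3+\log(M/(\varepsilon\delta))$ and $k\leftarrow\lceil C_d\Lambda^2/\delta^2\rceil$
2. $\varepsilon^*\leftarrow2^K\varepsilon$, where $K$ is the least integer with $2^K\varepsilon\ge Me^\Lambda$
3. $f\leftarrow0$ on the one-point grid $G_L$
4. **for** $j=L-1,\dots,0$ **do** $f\leftarrow\mathrm{Refine}(f)$, then apply $S_{\varepsilon^*}$ on level $j$ exactly $k_j=\lceil(7/4)^jk\rceil$ times
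5. **for** $i=K-1,\dots,0$ **do** apply $S_{2^i\varepsilon}$ on level $0$ exactly $k$ times
6. **Output** $f$

**Theorem 3.** *Let $c(x,y)=|x-y|^2$, $0<\varepsilon\le1$ and $0<\delta<1$. For a suitable constant $C_d$, Algorithm 2 can be implemented deterministically with*

$$O\Big(n\,\delta^{-2}\log^5\frac{2M}{\varepsilon\delta}\Big)$$

*operations and $O(n)$ memory, so that $\pi^{f,\varepsilon}$ has marginal error at most $\delta$. In particular, the cost is $O(n)$ for $\varepsilon=1$ and fixed $M,\delta$.*

The potential also gives an explicit plan on a sparse subset, as sought in [7].

**Corollary 2.** *In the setting of Theorem 3, there is $R=O(\log(2M/\delta))$ such that $O(nR^{d/2})$ further operations produce a plan $\hat\pi$ with $O(nR^{d/2})$ nonzero entries, marginal error at most $2\delta$, and*

$$0\le\langle c,\hat\pi\rangle-W_2^2(r(\hat\pi),\nu)\le R\varepsilon.$$

For other exponents we run Algorithm 1 at full resolution and evaluate each update hierarchically.

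**Theorem 4.** *Fix $p>1$ and let $c(x,y)=|x-y|^p$. For all images, $0<\varepsilon\le1$ and $0<\delta<1$, a potential $f$ such that $\pi^{f,\varepsilon}$ has marginal error at most $\delta$ can be computed in $n\,(\delta^{-1}\log(2n/\varepsilon))^{O(1)}$ operations. The constants depend on $d$ and $p$.*

The proofs are in Appendices C and D.

**Remark 2.** Algorithm 2 differs from M3S [7] in three main ways. It prescribes the iteration counts, with more iterations on coarse levels as in cascadic multigrid [5]. It transfers potentials by $c$-transforms, as in [13], instead of copying them. It recomputes the relevant kernel entries instead of deleting them permanently. We make no claim about M3S as originally stated.

**Remark 3.** These are backward-error guarantees. The plan $\hat\pi$ resolves the transport at pixel scale, but for a source image within $2\delta$ of $\mu$. The value $W_2^2(r(\hat\pi),\nu)$ may differ from $W_2^2(\mu,\nu)$ by up to $\delta\max c$. We do not claim pixel accuracy for the latter value.

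## 5. Conclusion

In the range of Theorem 2, the worst-case complexity of Sinkhorn iteration under the best non-increasing schedule is $\Theta(\delta^{-2}\log n\log(1/\varepsilon))$, and geometric scaling attains it. For quadratic transport between images of bounded peak-to-mean intensity, coarse-to-fine refinement gives linear total cost at every fixed marginal tolerance. We leave open non-monotone schedules and strictly linear cost for $p\ne2$.

## Appendix A. Proof of Proposition 1, Theorem 1 and Corollary 1

Let $f'=S_\varepsilon f+\varepsilon e$ with $\|e\|_\infty\le\tau$. Let $\pi=\pi^{f,\varepsilon}$ and $\pi'=\pi^{f',q\varepsilon}$ have conditional distributions $p_y$ and $p'_y$, and put $r=r(\pi)$. By (1),

$$q\log p'_y(x)=\log p_y(x)+\log\frac{\mu(x)}{r(x)}+e(x)+C_y$$

for some numbers $C_y$. For any plan $\gamma$ with row marginal $\rho$,

$$\sum\gamma\log p=-H(\gamma)-\mathrm{KL}(\gamma|\pi),\qquad \sum\rho\log\frac\mu r=\mathrm{KL}(\rho|r)-F(\gamma).$$

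Summing the first equation against $\gamma$ therefore gives

$$E_q(\gamma)=C+q\,\mathrm{KL}(\gamma|\pi')-\big[\mathrm{KL}(\gamma|\pi)-\mathrm{KL}(\rho|r)\big]+\langle e,\rho\rangle,\tag{2}$$

where $C=\sum_y\nu(y)C_y$ does not depend on $\gamma$. The bracket is nonnegative by the data processing inequality. Subtracting the case $\gamma=\pi'$ from the case $\gamma=\pi$ proves Proposition 1 when $e=0$. In general it gives

$$E_q(\pi')\le E_q(\pi)+2\tau.\tag{3}$$

Now let $q=1$ and $\gamma=\mu\otimes\nu$, so that $F(\gamma)=0$. Applying (2) to $\pi'$ and to $\gamma$ yields

$$F(\pi')\le C+\tau\le\mathrm{KL}(\gamma|\pi)-\mathrm{KL}(\gamma|\pi')+2\tau.$$

Initially $p_y(x)\ge1/(en)$, so $\mathrm{KL}(\gamma|\pi_0)\le1+\log n$. Sum over the first $k$ steps and use (3) with $q=1$ to compare each $F(\pi_t)$ with $F(\pi_k)$. We obtain

$$F(\pi_k)\le\frac{1+\log n}{k}+2\tau k.$$

For $t\ge k$, (3) gives $F(\pi_t)\le F(\pi_k)+(1-q)\log n+2\tau(t-k)$. This proves Theorem 1.

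In Corollary 1 we have $q\ge e^{-1/k}\ge1-1/k$, and hence $F(\pi_T)\le\delta^2/4+\delta^2/4$. Pinsker's inequality finishes the proof. ∎

## Appendix B. Proof of Theorem 2

The instance is a chain of about $1/\delta$ layers. Entropy forces a potential difference of about $\varepsilon_t\log n$ between neighboring layers, and the iteration can remove this difference only slowly.

We take $c_0$ small enough for all numerical inequalities below. The hypothesis gives $\delta^{-1}\log n\le\varepsilon^{-1/32}$. If $T>\varepsilon^{-1/8}$, both conclusions follow. So assume that $T\le\varepsilon^{-1/8}$ and that the final marginal error is at most $\delta$.

**The instance.** Put

$$a=\Big\lfloor\frac1{80\delta}\Big\rfloor,\quad \ell=20a,\quad m=\Big\lfloor\frac n{\ell+1}\Big\rfloor,\quad b=\log(m-1),\quad\theta=\sqrt\varepsilon.$$

Then $\frac12\log n\le b\le\log n$, $b\ge\max(4,\log2\ell)$ and $\theta\ge5\varepsilon b$.

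Let $X=\{1,\dots,\ell\}\times[m]$ with $\mu$ uniform. Let $Y=\{0,\dots,\ell\}\times[m]$. Layers $0$ and $\ell$ of $Y$ have mass $1/(2\ell)$ each, the other layers have mass $1/\ell$, and $\nu$ is uniform within each layer. The cost from $(i,v)\in Y$ is

- $\theta$ to the points $(\max(i,1),v')$ with $v'\ne v$;
- $0$ to the point $(\min(i+1,\ell),v)$;
- $1$ to all other points.

By symmetry, $f_t$ depends only on the layer. By (1), its oscillation is at most $1$. Write $h_t(i)=f_t(i)+\theta i$ and call the differences $h_t(i+1)-h_t(i)$ *slopes*. Let $t_0\le T$ be the first time with $\varepsilon_{t_0}<2\theta/b$.

**Step 1: monotonicity.** Consider one update with regularization $\eta$. Put $u_i=e^{f(i)/\eta}$, $\kappa=e^{-1/\eta}$, $w_0=(m-1)(e^{-\theta/\eta}-\kappa)$ and $w_1=1-\kappa$. The column normalizers are

$$Z_i=\kappa m\sum_ju_j+w_0u_{\max(i,1)}+w_1u_{\min(i+1,\ell)}.$$

The new value of $u_j$ is $1/D_j$, where

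$$D_j=D+\frac{w_0}{Z_j}+\frac{w_1}{Z_{j-1}}$$

and $D$ does not depend on $j$. There are two exceptions: $w_1$ is replaced by $(w_0+w_1)/2$ when $j=1$, and $w_0$ is replaced by $(w_0+w_1)/2$ when $j=\ell$. If $w_0\ge w_1$ and $f$ is non-decreasing, then $Z_i$ is non-decreasing and $D_j$ is non-increasing. Hence $S_\eta f$ is non-decreasing.

By concavity, $1-\kappa^{1-\theta}\ge(1-\theta)(1-\kappa)$. So $w_0/w_1\ge(1-\theta)e^{b-\theta/\eta}\ge1$ whenever $\eta\ge2\theta/b$. Thus $f_{t_0}$ is non-decreasing, and *all slopes at time $t_0$ are at least $\theta$*.

If $\theta$ is replaced by $0$ in the cost, then $w_0\ge w_1$ for every $\eta$. Comparing the two runs by nonexpansiveness shows that *every $f_t$ is within $2T\theta\le2\varepsilon^{3/8}$ of a non-decreasing vector*.

**Step 2: the final slopes are at most $\varepsilon(b+2)$.** Suppose the slope between layers $i$ and $i+1$ is larger. Every column in a layer $j\ge i$ has a zero-cost row in a layer above $i$. By Step 1, the potential of that row is at least the potential of any layer up to $i$, minus $1/2$. So the column sends a fraction at most $ne^{-1/(2\varepsilon)}$ of its mass to layers $1,\dots,i$ through entries of cost $1$.

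Among these columns, only layer $i$ has other entries in rows of layers $1,\dots,i$. They carry a fraction at most $e^{-2}$ of its mass. Hence these rows receive at most

$$\frac{i-1/2+e^{-2}}\ell+ne^{-1/(2\varepsilon)}\le\frac i\ell-\frac1{4\ell}.$$

The marginal error is then at least $1/(2\ell)>\delta$, a contradiction.

**Step 3: entries of cost $1$ are negligible from time $t_0$ on.** In one update, $f(\ell)$ decreases by at most $\varepsilon_t\log\ell$. Since the oscillation is at most $1$, column layer $0$ sends a fraction at least $e^{-\theta/\varepsilon_t}/\ell$ to row layer $1$. So $f(1)$ increases by at most $\theta+\varepsilon_t\log2\ell$.

For $t\ge t_0$, the difference $f_t(\ell)-f_t(1)$ therefore drops by at most $5\theta$ per step. By Step 2 it ends below $\ell\varepsilon(b+2)$. Together with Step 1, this shows that $f_t$ has oscillation at most $1/4$ for $t_0\le t\le T$.

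Every row and column has an entry of cost at most $\theta$. Deleting the entries of cost $1$ thus changes each of the two sums in (1) by a relative amount at most $2n^2e^{-1/(2\varepsilon_t)}\le\varepsilon^2$. Here we used $\varepsilon_t\le\sqrt\varepsilon$.

From now on, $h_t$ denotes the run that starts from $h_{t_0}$ with these entries deleted. By nonexpansiveness it stays within $\varepsilon$ of the true run. *Its final slopes are at most $\varepsilon(b+4)\le2\varepsilon b$.* Its update with regularization $\eta$ preserves order and is given by

$$h(j)\leftarrow h(j)-\eta\log(1+J_{j-1}-J_j),\qquad \log\frac{J_i}{1-J_i}=\frac{h(i+1)-h(i)}\eta-b,\tag{4}$$

for $1\le i<\ell$, with $J_0=J_\ell=1/2$.

**Step 4: all slopes at time $t\ge t_0$ are at least $\varepsilon_tb/2$.** This holds at time $t_0$. Since the schedule is non-increasing, it suffices to show that (4) preserves a lower bound $\lambda\le\eta b$ on the slopes.

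Put $U_i=e^{h(i)/\eta}$, $A=e^b$ and $\zeta=e^{\lambda/\eta}\le A$. Define

$$Z_0=2U_1,\qquad Z_i=AU_i+U_{i+1}\quad(1\le i<\ell),\qquad Z_\ell=2AU_\ell.$$

The new value of $U_j$ is $(A/Z_j+1/Z_{j-1})^{-1}$. The inequalities $U_{i+1}\ge\zeta U_i$ and $A\ge\zeta$ give $Z_{i+1}\ge\zeta Z_i$ for $0\le i<\ell$. The claim follows.

**Step 5: a speed limit.** Put $R_t=\sum_{s=t}^{T-1}\varepsilon_s$. We claim that for $t\ge t_0$,

$$\text{if all slopes at time }t\text{ are at least }\lambda\ge\max(\varepsilon_tb/2,\,5\varepsilon b),\text{ then }R_t\ge a^2\lambda.\tag{5}$$

On the top $a$ layers, define $V$ by $V(\ell-a+1)=0$ and by requiring that $h=\eta V$ give $J_{\ell-a+i}=1-i/(2a)$ in (4), for $1\le i<a$. The profile $V$ does not depend on $\eta$. Its increments lie in $[b,b+\log2a]$, so $0\le V\le2ab$.

Let the remaining coordinates tend to $-\infty$, so that $J_{\ell-a}\to1$. Then (4) lowers the whole block by $\eta\log(1+\frac1{2a})\le\eta/a$. By order preservation, a bound $h\ge z+\eta V$ on the block becomes $h\ge z-\eta/a+\eta V$ after one update. Such a bound also survives a decrease of $\eta$, because $V\ge0$. At time $t$ it holds with $z=h_t(\ell-a+1)-2ab\varepsilon_t$. Consequently

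$$h_T(\ell-a+1)\ge h_t(\ell-a+1)-2ab\varepsilon_t-R_t/a.$$

On the bottom $a$ layers, use the profile with $V(a)=0$ and $J_i=1/2+i/(2a)$, so that $-2ab\le V\le0$. Let the remaining coordinates tend to $+\infty$. The block then rises by $-\eta\log(1-\frac1{2a})\le\eta/a$. The same comparison gives

$$h_T(a)\le h_t(a)+2ab\varepsilon_t+R_t/a.$$

Subtract the two estimates and use the bound on the final slopes:

$$40a\varepsilon b\ \ge\ 18a\lambda-4ab\varepsilon_t-2R_t/a\ \ge\ 10a\lambda-2R_t/a.$$

Since $\lambda\ge5\varepsilon b$, this proves (5).

**Step 6: counting iterations.** At time $t_0$, (5) with $\lambda=\theta$ gives $R_{t_0}\ge\theta$. For the constant schedule this means $T\ge\varepsilon^{-1/2}$, which contradicts $T\le\varepsilon^{-1/8}$ and proves the last assertion of the theorem.

In general, as long as $t\ge t_0$ and $\varepsilon_t\ge10\varepsilon$, Step 4 and (5) give $R_t\ge a^2b\varepsilon_t/2$. Hence

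$$R_{t+1}=R_t-\varepsilon_t\ge e^{-4/(a^2b)}R_t.$$

At the first $t\ge t_0$ with $\varepsilon_t<10\varepsilon$ we have $R_t\le10\varepsilon T$. Therefore

$$e^{4T/(a^2b)}\ge\frac\theta{10\varepsilon T}\ge\varepsilon^{-1/4},$$

and $T\ge\frac1{16}a^2b\log(1/\varepsilon)$. ∎

## Appendix C. Proof of Theorem 3 and Corollary 2

Constants here depend only on $d$. Note that $K\le3\Lambda$ and $\varepsilon^*\le2Me^\Lambda$, and that $\mu_j,\nu_j\le M/n_j$.

For a potential $f$ on level $j$, define

$$\varphi(x)=|x|^2-f(x),\qquad\psi(y)=\max_{x\in\operatorname{spt}\mu_j}(2x\cdot y-\varphi(x)),\qquad s(x,y)=\varphi(x)+\psi(y)-2x\cdot y.$$

The *slack* $s$ is nonnegative and vanishes somewhere in each column. At regularization $\eta$,

$$p_y(x)=\frac{e^{-s(x,y)/\eta}}{\sum_{x'}e^{-s(x',y)/\eta}}\le e^{-s(x,y)/\eta}.\tag{6}$$

### C.1. Few Pairs Have Small Slack

The next lemma is a discrete form of Minty's parametrization [21], used for transport plans in [19].

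**Lemma 1.** *Let $x_z$ minimize $\varphi(x)+|z-x|^2$. Then $s(x,y)\ge|x-x_{x+y}|^2$. For $\eta\le\varepsilon^*$,*

$$\sum_y\nu_j(y)\sum_xe^{-s(x,y)/(2\eta)}\le CM(1+\eta)^{d/2},\qquad H(\pi^{f,\eta})=O(\Lambda).$$

*Proof.* Let $x'=x_{x+y}$. Expanding $\varphi(x')+|y+x-x'|^2\le\varphi(x)+|y|^2$ gives

$$|x-x'|^2\le\varphi(x)-\varphi(x')-2y\cdot(x-x')\le s(x,y).$$

There are at most $2^dn_j$ values of $x+y$. Each contributes a Gaussian sum of size $O((1+\eta)^{d/2})$, and $\nu_j\le M/n_j$. Finally, Jensen's inequality gives $H(\pi^{f,\eta})\le2\log\sum_y\nu_j(y)\sum_x\sqrt{p_y(x)}$, and we apply (6). ∎

### C.2. Restarting the Iteration

We measure the error by a truncated relative entropy, so that heavily overloaded rows can be trimmed. Put

$$\Phi(a|b)=\sum b\,\chi(a/b),\qquad\chi(t)=\int_1^t\min(\log v,\Lambda)\,dv.$$

The function $\chi$ is convex, so $\Phi$ satisfies the data processing inequality. Also $\chi(t)\ge(\sqrt t-1)^2$, so $\|a-b\|_1\le2\sqrt{\Phi(a|b)}$ for probability vectors. With $\bar a=\min(a,e^\Lambda b)$ and $w=\sum(a-\bar a)$, integration gives

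$$\Phi(a|b)=\sum\bar a\log\frac{\bar a}b+(1+\Lambda)w=\sum a\min\Big(\log\frac ab,\Lambda\Big)+w,\qquad \Phi(a|b)\ge\Lambda w.\tag{7}$$

**Lemma 2.** *Let $\gamma$ be a plan with row marginal $\rho$. Let $\bar\gamma$ be obtained by scaling its rows down to $\bar\rho=\min(\rho,e^\Lambda\mu)$. Run $k$ iterations at fixed regularization, starting from a Gibbs plan with conditional distributions $p^0_y$. Then*

$$\Big(1-\frac1\Lambda\Big)\Phi(r(\pi_k)|\mu)\le\Phi(\rho|\mu)+\frac1k\sum_{x,y}\bar\gamma(x,y)\log\frac1{p^0_y(x)}.$$

*Proof.* Write $r_t=r(\pi_t)$. Let $\tilde\pi=\pi_t\,\mu/r_t$ be the row-normalized matrix and $\tilde\nu$ its column marginal. Then $\pi_{t+1}=\tilde\pi\,\nu/\tilde\nu$. Data processing gives

$$\Phi(r_{t+1}|\mu)\le\Phi(\pi_{t+1}|\tilde\pi)=\Phi(\nu|\tilde\nu)\le\Phi(\pi_t|\tilde\pi)=\Phi(r_t|\mu).\tag{8}$$

Let $\bar\nu\le\nu$ be the column marginal of $\bar\gamma$, and let $w=1-\sum\bar\rho$. Since $\sum\bar\rho\log(\bar\rho/r_t)\ge\sum(\bar\rho-r_t)=-w$, the first identity in (7) gives

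$$\sum\bar\rho\log\frac\mu{r_t}\ge\Lambda w-\Phi(\rho|\mu).$$

The remaining parts of (7), applied to $(\nu,\tilde\nu)$, give

$$\sum\bar\nu\log\frac\nu{\tilde\nu}\ge\sum\nu\min\Big(\log\frac\nu{\tilde\nu},\Lambda\Big)-\Lambda w\ge\Big(1-\frac1\Lambda\Big)\Phi(\nu|\tilde\nu)-\Lambda w.$$

The two left sides add up to $\sum\bar\gamma\log(p^{t+1}/p^t)$. Sum over $t<k$, and use (8) and $p^k\le1$. ∎

A *stage* is one pass of the loop in line 4 or line 5 of Algorithm 2.

**Lemma 3.** *At the start of each stage there is a plan $\gamma$ such that $\Phi(\rho|\mu)$ equals the error at the end of the previous stage and $\sum\bar\gamma\log(1/p^0)=O(\Lambda)$.*

*Proof.* Let $\pi$ be the previous final plan, with conditional distributions $p_y$. In line 5 take $\gamma=\pi$. Halving the regularization gives $p_y^0=p_y^2/\sum_xp_y(x)^2\ge p_y^2$. So the sum is at most $2H(\pi)=O(\Lambda)$.

In line 4, write $x=2\hat x+\xi$ and $y=2\hat y+\omega$ with $\xi,\omega\in\{0,1\}^d$, and take

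$$\gamma(x,y)=\pi(\hat x,\hat y)\,\frac{\mu_j(x)}{\mu_{j+1}(\hat x)}\,\frac{\nu_j(y)}{\nu_{j+1}(\hat y)}.$$

The ratio of the row marginal to its target is unchanged, and hence so is $\Phi$. Both marginals of $\bar\gamma$ are at most $e^\Lambda M/n_j\le\varepsilon^*/n_j$. Let $s'$ be the slack of the refined potential. By (6), Lemma 1 and Jensen's inequality,

$$\sum\bar\gamma\log(1/p^0)\le\frac1{\varepsilon^*}\sum\bar\gamma\,s'+O(\Lambda).$$

It remains to show that $\sum\bar\gamma s'=O(\varepsilon^*\Lambda)$. Let $\varphi,\psi,s$ belong to the coarse potential, and let $N'$ be the coarse side length. Define convex functions on $\mathbb R^d$ by

$$\bar\varphi(u)=\max_{\hat y\in G_{j+1}}(2u\cdot\hat y-\psi(\hat y)),\qquad\bar\psi(v)=\max_{u\in[-1,N']^d}(2u\cdot v-\bar\varphi(u)).$$

Both are $O(N')$-Lipschitz. Put $\sigma(u,v)=\bar\varphi(u)+\bar\psi(v)-2u\cdot v$, which is nonnegative for $u\in[-1,N']^d$.

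At coarse points we have $\bar\varphi\le\varphi$ and $\bar\psi\le\psi$, so $\sigma(\hat x,\hat y)\le s(\hat x,\hat y)$. By Definition 2, $|x|^2-\mathrm{Refine}(f)(x)=4\bar\varphi(x/2)$, so $s'(x,y)\le4\sigma(x/2,y/2)$.

Write $\Delta_\xi\bar\varphi(u)=\bar\varphi(u+\xi/2)+\bar\varphi(u-\xi/2)-2\bar\varphi(u)\ge0$. Then

$$\sigma\big(\hat x+\tfrac\xi2,\hat y+\tfrac\omega2\big)+\sigma\big(\hat x-\tfrac\xi2,\hat y-\tfrac\omega2\big)=2\sigma(\hat x,\hat y)+\Delta_\xi\bar\varphi(\hat x)+\Delta_\omega\bar\psi(\hat y)-\xi\cdot\omega.$$

The second term on the left is nonnegative, and so is $\xi\cdot\omega$. Therefore

$$s'(x,y)\le8s(\hat x,\hat y)+4\Delta_\xi\bar\varphi(\hat x)+4\Delta_\omega\bar\psi(\hat y).\tag{9}$$

By (6), $\sum\pi s\le\varepsilon^*H(\pi)=O(\varepsilon^*\Lambda)$, which bounds the contribution of the first term.

For $\xi\ne0$, the coarse grid splits into at most $d\,(N')^{d-1}$ progressions of step $\xi$. Along each progression, the increments of $\bar\varphi$ over consecutive half-steps are non-decreasing and of size $O(N')$. Hence $\sum_{\hat x}\Delta_\xi\bar\varphi(\hat x)=O(n_j)$, and the same holds for $\bar\psi$. By the bound on the marginals of $\bar\gamma$, the last two terms of (9) contribute $O(\varepsilon^*)$. ∎

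### C.3. One Iteration in Linear Time

The Gaussian kernel is separable [24], so an update (1) consists of $2d$ one-dimensional passes. We need relative accuracy for arbitrary potentials. To obtain it, we combine monotone windows with the series expansion of the fast Gauss transform [14].

**Lemma 4.** *Let $u_0,\dots,u_{N-1}\in\mathbb R\cup\{-\infty\}$, $\beta>0$ and $0<\tau<1$. The sums $Q(y)=\sum_xe^{u_x+\beta xy}$, for $0\le y<N$, can be computed within a factor $e^{\pm\tau}$ in $O(N\log^2((2+1/\beta)/\tau))$ operations and $O(N)$ memory.*

*Proof.* We may assume that some $u_x$ is finite. Let $B=\lceil\beta^{-1/2}\rceil$, and divide both index ranges into blocks of length $B$. Let $x(y)$ be the least maximizer of $u_x+\beta xy$. It is non-decreasing in $y$. Its values at the multiples of $B$ used below are found in $O(N)$ operations from the upper envelope of these lines.

Let $jB\le y<(j+1)B$, and put $x^-=x((j-1)B)$ and $x^+=x((j+2)B)$. For $x>x^+$,

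$$(u_x+\beta xy)-(u_{x^+}+\beta x^+y)\le-\beta B(x-x^+)\le-(x-x^+)/B.$$

The symmetric bound holds for $x<x^-$. With $w=\lceil\log(8B/\tau)\rceil$, the terms outside $[x^--wB,\,x^++wB]$ contribute at most $2Be^{-w}Q(y)\le\tau Q(y)/4$. By monotonicity of $x(\cdot)$, these windows meet $O((N/B+1)w)$ pairs of blocks in total.

On one such pair, write $x=iB+\xi$ and $y=jB+\omega$. Then

$$\beta xy=\beta xjB+\beta iB\omega+\beta\xi\omega,\qquad0\le\beta\xi\omega\le1.$$

Replace $e^{\beta\xi\omega}$ by $O(\log(2/\tau))$ terms of its Taylor series, with relative error at most $\tau/4$. Each term is a function of $\xi$ times a function of $\omega$, so it is applied in $O(\min(B,N))$ operations. ∎

### C.4. Conclusion of the Proofs

First let all updates be exact. The error $\Phi$ is zero on the one-point grid. By Lemmas 2 and 3, a stage with $k'$ iterations changes it to at most $\lambda(\Phi+C\Lambda/k')$, where $\lambda=(1-1/\Lambda)^{-1}\le3/2$. Since $K\le3\Lambda$, we have $\lambda^{K+1}=O(1)$. The final value of $\Phi$ is therefore

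$$O\Big(\frac{K\Lambda}k+\frac\Lambda k\sum_{j\ge0}(6/7)^j\Big)=O(\Lambda^2/k).$$

For large $C_d$ this is at most $\delta^2/16$, so the marginal error is at most $\delta/2$.

Now compute each update on level $j$ with error at most $\delta\varepsilon/(16\cdot8^j(K+1)k_j)$ in $\|\cdot\|_\infty$. By Lemma 4 this takes $O(n_j(\Lambda+j)^2)$ operations. Sinkhorn updates are nonexpansive and Refine is $4$-Lipschitz, so the final potential is within $\delta\varepsilon/8$ of the exact one. The plan changes entrywise by a factor in $[e^{-\delta/4},e^{\delta/4}]$, which adds at most $\delta/2$ to the marginal error.

Since $n_jk_j=O(nk(7/8)^j)$, the total number of operations is

$$O\Big(nkK\Lambda^2+nk\sum_{j\ge0}(7/8)^j(\Lambda+j)^2\Big)=O(n\Lambda^5/\delta^2).$$

Only the pyramid and a bounded number of vectors are stored. This proves Theorem 3.

For Corollary 2, let $\mathcal N=\{(x,y):s(x,y)\le R\varepsilon\}$. The function $\psi$ and the points $x_z$ are obtained from distance transforms. By Lemma 1, $\mathcal N$ can then be listed by testing $O(R^{d/2})$ pairs for each $z$.

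By (6) and Lemma 1, the mass of $\pi^{f,\varepsilon}$ outside $\mathcal N$ is $O(Me^{-R/2})$. This is at most $\delta/2$ for some $R=O(\log(2M/\delta))$. Every column meets $\mathcal N$, so we can restrict the plan to $\mathcal N$ and renormalize its columns. The result $\hat\pi$ is within $\delta$ of $\pi^{f,\varepsilon}$ in $\ell_1$. For any $\gamma$ with the same marginals as $\hat\pi$,

$$\langle c,\hat\pi-\gamma\rangle=\langle s,\hat\pi-\gamma\rangle\le R\varepsilon.\qquad∎$$

## Appendix D. Proof of Theorem 4

Apply Corollary 1 to the cost divided by $(2\sqrt d\,N)^p$. It requires $T=O(\delta^{-2}\log n\log(2n/\varepsilon))$ updates. Each update consists of two kernel sums, needed to relative accuracy of order $\delta^2/T$.

It therefore suffices to compute the sums $\sum_xe^{(u(x)-c(x,y))/\eta}$, for all $y$, within a factor $e^{\pm\tau}$ in $n(\tau^{-1}\log n)^{O(1)}$ operations. Here $u$ and $\eta>0$ are arbitrary and $0<\tau<1$. We use a hierarchical search in the spirit of [22], and bound its cost as in Lemma 1.

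**Separated cubes.** Start with the pair consisting of two copies of the grid. Subdivide a pair of dyadic cubes as long as the cubes are equal or adjacent and are not single pixels. This leaves $O(n)$ single pairs, which we evaluate directly. For each dyadic side $a$, it also leaves $O(n/a^d)$ pairs $A\times A'$ on which $|x-y|\asymp a$. We treat one such pair, and may assume that $u$ is finite somewhere on $A$.

On the convex hull of $A-A'$, the Hessian of $|z|^p$ is positive definite with eigenvalues comparable to $\kappa=a^{p-2}$. Hence, for $x,x'\in A$ and $y,y'\in A'$,

$$c(x,y)+c(x',y')-c(x,y')-c(x',y)=-(x-x')^\top P(y-y'),\tag{10}$$

where $P$ is an average of these Hessians.

**Counting.** Let $s(x,y)$ be the amount by which $u(x)-c(x,y)$ falls short of its maximum over $x\in A$. Then $s(x,y)+s(x',y')$ is at least the quantity in (10). If both slacks are at most $\Delta$ and $|x+y-x'-y'|=O(h)$, it follows that

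$$|x-x'|=O\big(h+\sqrt{\Delta/\kappa}\big).$$

Group the pairs of dyadic subcubes of side $h$ by the sum of their corners. There are $O((a/h)^d)$ groups. So the number of such pairs that contain a point of slack at most $\Delta$ is

$$O\Big((a/h)^d\big(1+\Delta/(\kappa h^2)\big)^{d/2}\Big).\tag{11}$$

**The search.** On a pair of subcubes with corners $x_0,y_0$, (10) shows that $c(x,y)$ is within $e_h=C\kappa h^2$ of $c(x,y_0)+c(x_0,y)-c(x_0,y_0)$. Thus $O(h^d)$ operations give, for every $y$ in the second subcube, the maximum of $u-c$ over the first subcube within $e_h$. They also give the corresponding kernel sum within a factor $e^{\pm e_h/\eta}$.

Put $R=\log(4n/\tau)$ and start with $A\times A'$ as the only active pair. Proceed as follows at side $h$.

1. If $e_h\le\tau\eta/2$ or $h=1$, add up the estimated sums over the active pairs and stop. For $h=1$ these sums are exact.
2. Otherwise, retain an active pair if, for some $y$, its estimated maximum is within $2e_h+R\eta$ of the largest estimate for that $y$. The children of the retained pairs become the active pairs.

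By induction, every point of slack at most $R\eta$ stays covered, and this includes the column maximizers. Every retained pair therefore contains a point of slack at most $4e_h+R\eta$. We subdivide only when $e_h>\tau\eta/2$. So (11) bounds the work at each side $h$ by $O(a^d(R/\tau)^{d/2})$.

The discarded terms form a fraction at most $ne^{-R}=\tau/4$ of each sum, so the result is within a factor $e^{\pm\tau}$. Summing over $h$, over $a$ and over all pairs $A\times A'$ gives $O(n\log^2n\,(R/\tau)^{d/2})$ operations. ∎
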